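\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Serial Dependence Identifies Parameter Driven\\ Binary Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what one binary time series reveals about the latent stationary Gaussian process that drives it. Existing results identify the latent variance from repeated trials or from variation in the regressors, and fail for binary responses with a constant mean or a saturated design. We show that serial dependence can replace both, with no model for the latent autocovariances beyond their tending to zero. The logit model with constant mean is identifiable if and only if the latent process is not white noise. If infinitely many autocovariances are non-zero, the link need not be known either: the binary series determines the marginal response curve on the whole real line, and the autocovariances at all non-zero lags, up to one scale factor. This holds at every intercept when the true link is logit or probit, at every intercept and for every link when the autocovariances do not decay exponentially, and at all but countably many intercepts in general. Outside that countable set trivariate distributions suffice, whereas bivariate distributions do not. We obtain consistent estimators for regression models, and conditions under which a block marginal likelihood estimator is asymptotically normal.
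\end{abstract}

\section{Introduction}

Many series record only whether an event took place: rain on a given day, a rise in a price, a win in an annual contest. In the parameter driven models of Cox (1981), dependence in such a series is attributed to an unobserved process in the linear predictor. For Poisson and negative binomial responses this process can be ignored when slopes are estimated (Davis, Dunsmuir and Wang, 2000; Davis and Wu, 2009). Barreto-Souza and Chan (2026) extend this to other models in which it multiplies the mean. In a logit model it cannot be ignored, because the scale of every coefficient depends on the latent variance. We therefore need to know when binary data determine that variance.

Let $x_{nt}$ be an $r$-dimensional regressor with first component one. Let $\{\alpha_t\}$ be a stationary Gaussian process with mean zero, autocovariance function $\gamma$ and variance $\tau=\gamma(0)>0$. Given these, the responses $Y_t\in\{0,1\}$ are independent with
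\begin{equation}\label{model}
P(Y_t=1\mid x_{nt},\alpha_t)=F(W_t),\qquad W_t=x_{nt}^{\T}\beta+\alpha_t .
\end{equation}
Here $F$ is a distribution function, which we call the link. The logit model has $F(w)=\Lambda(w)=e^w/(1+e^w)$. The marginal success probability is $\pi(x_{nt}^{\T}\beta)$, where
\[
\pi(u)=E\,F(u+\alpha_t).
\]
Being a convolution with a normal density, $\pi$ is an entire function with $\dot\pi>0$ on $\R$.

Dunsmuir and He (2016a) estimate $(\beta,\tau)$ in the logit model from one-dimensional marginal distributions. They prove identifiability when some responses have at least two trials, or when the regressor space is connected. They also show that for binary responses the marginal model is not identifiable if the regressors take only $r$ values, which includes a constant mean and a single level shift. Shklyar (2015), treating the same marginal model as a Berkson error problem, shows that four values of a scalar regressor are enough. Even in identifiable cases the marginal estimate of $\tau$ can be zero nearly half of the time, and the test for serial dependence of Dunsmuir and He (2016b) then cannot be computed. Wu and Cui (2014) estimate $\pi$ nonparametrically, also from one-dimensional distributions. With an unknown response curve and discrete regressors, such distributions do not in general determine even the ratios of the slopes (Bierens and Hartog, 1988).

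These results leave open whether the joint law of the series contains what the marginal laws lack. One can specify a parametric $\gamma$ and extrapolate it to lag zero, but the value of $\tau$ then rests on that specification. We leave $\gamma$ unspecified. Our first conclusion is that in the logit model any serial dependence at all identifies every parameter, without help from regressors. Our second is that dependence of infinite range generally identifies the unknown link as well, up to unavoidable ambiguities. The reason is that conditioning on a distant response shifts the local mean of the latent process by a small amount. These shifts accumulate at zero, and so do the work of a continuous regressor.

Recovery of correlations from the signs of a Gaussian process is classical (Van Vleck and Middleton, 1966). Keenan (1982) studied the stationary form of \eqref{model} and observed that every stationary binary process arises if the latent process is unrestricted, so some assumption such as Gaussianity is needed. The principle that dependence can identify an unknown noise distribution appears, for real valued observations, in Gassiat, Le Corff and Leh\'ericy (2022). Khan, Maurel and Zhang (2019) use a factor structure across two equations to identify a binary outcome equation with discrete regressors. In our setting there is one bit at each time, one fixed threshold, and two unknown functions, $F$ and $\gamma$.

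Section 2 treats the unknown link and Section 3 gives the complete result for the logit link. Section 4 introduces regressors and estimation. Section 5 lists what remains open. Lemmas are proved in Appendix A and theorems in Appendix B.

\section{Identifiability Theory for the Link and the Latent Process}

In this section and the next, $x_{nt}^{\T}\beta=\mu$ is constant, and a model is a triple $(\mu,F,\gamma)$. Let $\{\varepsilon_t\}$ be independent with distribution $F$, and independent of $\{\alpha_t\}$. Then we may write
\[
Y_t=1\{X_t\ge0\},\qquad X_t=\mu+\alpha_t-\varepsilon_t .
\]
Put $S=\{h\ge1:\gamma(h)\ne0\}$ and $\omega=\limsup_{h\to\infty}|\gamma(h)|^{1/h}$.

\begin{cond}\label{c1}
$\gamma(h)\to0$ as $h\to\infty$.
\end{cond}

\noindent This is weaker than strong mixing and allows long memory.

\begin{cond}\label{c2}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\ddot\pi(\mu)\neq0$, and there is no $m\ge1$ with $\pi^{(m)}(\mu)=\pi^{(m+1)}(\mu)=0$.
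\item[(b)] $\mu=0$ and $F$ is a scale mixture of centred normal distributions.
\item[(c)] $\omega=1$.
\end{itemize}
\end{cond}

These conditions are placed on the true model only. The competing model is arbitrary.

\begin{thm}[Identifiability with unknown link]\label{t1}
Let $(\mu,F,\gamma)$ satisfy Conditions \ref{c1} and \ref{c2}, with $S$ infinite. A model $(\tilde\mu,\tilde F,\tilde\gamma)$ gives the same law for $\{Y_t\}$ if and only if, for some $c>0$,
\begin{equation}\label{equiv}
\tilde\pi(\tilde\mu+cu)=\pi(\mu+u)\quad(u\in\R),\qquad \tilde\gamma(h)=c^2\gamma(h)\quad(h\ne0).
\end{equation}
Under Condition 2a, equality of the trivariate distributions already implies \eqref{equiv}.
\end{thm}

The joint characteristic function of the $X_t$ is the product of the marginal ones and the factor $\exp\{-\sum_{t<u}s_ts_u\gamma(u-t)\}$. Hence \eqref{equiv} says exactly that $\{\tilde X_t\}$ and $\{cX_t\}$ have the same law. Thus the signs of a Gaussian process in independent noise of unknown distribution determine the law of the unclipped process up to scale.

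\subsection{Scope of Condition 2}

\begin{lem}\label{l1}
For any $F$ and $\tau$, Condition 2a holds for all $\mu$ outside a countable set. If $F$ has a P\'olya frequency density, as it does for the logit, probit and complementary log-log links, it holds for every $\mu$ except the mode of $\dot\pi$. For the logit and probit links, Condition \ref{c2} holds at all parameter values.
\end{lem}

\subsection{Recovery of the latent variance}

Relation \eqref{equiv} does not involve $\tau$, because Gaussian white noise can be moved between $\alpha_t$ and $\varepsilon_t$. Once the link is known, this ambiguity and the scale factor disappear, except for the probit.

\begin{lem}\label{l2}
Suppose that \eqref{equiv} holds with $\tilde F=F$, and that $F$ is neither a normal distribution nor a point mass. Then $c=1$, $\tilde\mu=\mu$ and $\tilde\tau=\tau$.
\end{lem}

\section{Identifiability of the Logit Model}

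\begin{thm}[Necessary and sufficient condition for the logit link]\label{t2}
Assume Condition \ref{c1}. Among logit models, the law of $\{Y_t\}$ determines $\mu$ and $\gamma(h)$, $h\ge0$, if and only if $\gamma(h)\neq0$ for some $h\ge1$.
\end{thm}

For infinite $S$ this follows from Section 2. For a moving average, distant responses carry no information and a different argument is needed. We show that the run probabilities determine the moduli of the eigenvalues of an integral operator. The rate at which these decay depends only on one latent autocorrelation, and determines its absolute value.

\medskip\noindent Remarks
\begin{enumerate}
\item Bivariate distributions are not enough, even for the logit link. Let $\gamma$ be summable with a strictly positive spectral density. For $\tilde\tau$ near $\tau$, choose $\tilde\mu$ and $\tilde\gamma(h)$, $h\ne0$, to reproduce the mean and autocovariances of $Y_t$. The implicit function theorem gives $|\tilde\gamma(h)-\gamma(h)|\le C|\tilde\tau-\tau||\gamma(h)|$. So $\tilde\gamma$ also has a positive spectral density and is an autocovariance function. No pairwise likelihood can therefore estimate $\tau$ when the mean is constant and $\gamma$ is unspecified.
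\item If $\mu=0$, the third central moments vanish by symmetry, so these models also share their trivariate distributions. The last assertion of Theorem \ref{t1} does not extend to Condition 2b.
\end{enumerate}

\section{Estimation in Regression Models}

\begin{cond}\label{c3}
The regressors are bounded and of one of two types.
\begin{itemize}
\item[(a)] $x_{nt}=g(t/n)$ for a piecewise continuous $g$ on $[0,1]$. In this case $\eta_d$ denotes the law of the $d$-tuple $(g(U),\dots,g(U))$, with $U$ uniform.
\item[(b)] $x_{nt}=x_t$ is stationary, ergodic and independent of $\{\alpha_t,\varepsilon_t\}$. In this case $\eta_d$ denotes the law of $(x_1,\dots,x_d)$.
\end{itemize}
The support of $\eta_1$ spans $\R^r$. There is an $x_*$ such that $(x_*,\dots,x_*)$ is in the support of $\eta_d$ for every $d$.
\end{cond}

The last requirement is automatic for type (a). It also holds for independent regressors and for finite Markov chains that can stay in some state. Saturated designs are allowed.

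Write $\theta=(\beta,F,\gamma)$, and let $p_\theta(y|\mathbf x)$ be the probability that $d$ consecutive responses equal $y\in\{0,1\}^d$ when their regressors are $\mathbf x$. Let $\mathbf Y_{t,d}$ and $\mathbf x_{t,d}$ be the data at times $t+1,\dots,t+d$. The parameter space $\Theta$ is the product of a compact set of $\beta$, a weakly compact set $\mathcal F$ of links, and the set of all autocovariance functions with $\tau\in[\tau_1,\tau_2]\subset(0,\infty)$. With pointwise convergence for $\gamma$, it is compact and metrizable. Let $\hat\theta$ minimize
\[
Q_n(\theta)=\sum_{d=1}^n\frac{2^{-d}}{n}\sum_{t=0}^{n-d}\ \sum_{y\in\{0,1\}^d}\big[1\{\mathbf Y_{t,d}=y\}-p_\theta(y|\mathbf x_{t,d})\big]^2 .
\]

\begin{thm}[Consistency]\label{t3}
Assume Conditions \ref{c1} and \ref{c3}, with true value $\theta_0\in\Theta$.
\begin{itemize}
\item[(i)] If $\mathcal F=\{\Lambda\}$ and $S$ is not empty, then $\hat\beta$ and every $\hat\gamma(h)$, $h\ge0$, converge in probability to their true values.
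\item[(ii)] Suppose that $(x_*^{\T}\beta_0,F_0,\gamma_0)$ satisfies the assumptions of Theorem \ref{t1}, and write $\kappa=\dot\pi(\beta_1)$, where $\beta_1$ is the intercept. For any $\mathcal F$, the plug-in estimates of $\kappa\beta_j$ $(j\ge2)$, $\kappa^2\gamma(h)$ $(h\ge1)$ and $\pi(\beta_1+u/\kappa)$ $(u\in\R)$ converge in probability to their true values.
\end{itemize}
\end{thm}

For the logit link one block length is usually sufficient. Let $\delta=(\beta,\gamma(0),\dots,\gamma(d-1))$ range over the projection of $\Theta$, and let $\hat\delta$ maximize the block marginal log-likelihood
\[
l_d(\delta)=\sum_{t=0}^{n-d}\log p_\delta(\mathbf Y_{t,d}|\mathbf x_{t,d}).
\]
The case $d=1$ is the criterion of Dunsmuir and He (2016a). Block likelihoods were used for hidden Markov models by Ryd\'en (1994).

\begin{thm}[Asymptotic normality of block marginal likelihood estimators]\label{t4}
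Let $F=\Lambda$ and assume Condition \ref{c3} with $x_*^{\T}\beta_0\neq0$. Let $S$ be infinite and let $\beta_0$ and $\tau_0$ be interior points. Suppose that $\{\alpha_t\}$, and $\{x_t\}$ if it is random, have summable strong mixing coefficients. Then for every sufficiently large fixed $d$,
\[
\sqrt n(\hat\delta-\delta_0)\overset d\to N(0,\Omega_1^{-1}\Omega_2\Omega_1^{-1}),
\]
where $\Omega_1=\int\sum_y \dot p_{\delta_0}\dot p_{\delta_0}^{\T}/p_{\delta_0}\,d\eta_d$ is positive definite and $\Omega_2=\lim n^{-1}\Var\,\dot l_d(\delta_0)$.
\end{thm}

\section{Discussion}

The failure of identifiability for saturated binary designs comes from using one-dimensional distributions. For the logit link and regressors satisfying Condition \ref{c3}, it persists in the full model only when the latent process is white noise. Under Theorem \ref{t1} the shape of the response curve is also determined by the data. Two links can then be told apart, up to scale and a Gaussian component, from a series with no regressors.

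Some cases are not settled. With an unknown link we do not treat finitely dependent latent processes. When $\omega<1$ we also do not treat the countably many intercepts at which Conditions 2a and 2b both fail. For the logit link with $S$ finite or $x_*^{\T}\beta_0=0$ we prove consistency but no rate. Finally, the information used here lies in third and higher order moments and will be small when the dependence is weak. We make no claim about accuracy in short series.

\section*{Appendix: A}

\begin{proof}[Proof of Lemma \ref{l1}]
Since $\pi$ is bounded and not constant, no $\pi^{(m)}$ vanishes identically. Each therefore has countably many zeros.

Let $F$ have a P\'olya frequency density $f$, and let $\phi_v$ be the $N(0,v)$ density. Then $\pi^{(m+1)}=(f*\phi_{\tau/2}^{(m)})*\phi_{\tau/2}$, and $\phi_{\tau/2}^{(m)}$ has $m$ sign changes. We use two facts from Karlin (1968, Chapter 5). Convolution with $f$ does not increase the number of sign changes. For bounded continuous $q\not\equiv0$, the number of zeros of $q*\phi_v$, counted with multiplicity, is at most the number of sign changes of $q$. So $\pi^{(m+1)}$ has at most $m$ zeros with multiplicity. It has at least $m$ distinct zeros by Rolle's theorem, because all derivatives of $\pi$ vanish at $\pm\infty$. Hence all its zeros are simple, and $\ddot\pi$ vanishes only at the mode.

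For the logit and probit links the mode is $0$. There Condition 2b applies, since the logistic law is a normal scale mixture (Andrews and Mallows, 1974).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We use Fourier transforms, as Dunsmuir and He (2016a, Lemma 2) do for the logit. If $\varphi$ is the characteristic function of $F$, then \eqref{equiv} gives
\[
\varphi(s)=\varphi(cs)\exp(As^2+iBs),\qquad A=(\tilde\tau-c^2\tau)/2,\quad B=\tilde\mu-c\mu .
\]
If $c\neq1$ we may assume $c<1$ by exchanging the models. Iteration gives $\varphi(s)=\exp\{As^2/(1-c^2)+iBs/(1-c)\}$, which is excluded. So $c=1$, and then $A=B=0$.
\end{proof}

The next lemma allows us to avoid any assumption on the form of $\gamma$.

\begin{lem}\label{l3}
Let $S$ be infinite. For infinitely many $s\in S$ there are arbitrarily large $h$ with $\gamma(h-s)\ne0$ and $\gamma(h)\gamma(h-s)\ge0$.
\end{lem}

\begin{proof}
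Otherwise there is an $s_0$ such that, for each $s\in S$ with $s\ge s_0$, we have $\gamma(t)\gamma(t+s)<0$ for all sufficiently large $t\in S$. Take $s_1\ge s_0$ in $S$, and then $s_2\ge s_0$ in $S$ so large that $s_1+s_2\in S$. For large $t\in S$, steps of $s_1$ and $s_2$ show that $\gamma(t+s_1+s_2)$ has the sign of $\gamma(t)$. A single step of $s_1+s_2$ shows that it has the opposite sign.
\end{proof}

\section*{Appendix: B}

\begin{proof}[Proof of Theorem \ref{t1}]
Sufficiency of \eqref{equiv} was shown after the theorem. We prove necessity in six steps.

\medskip\noindent\textit{Step 1: Expansions.}
Multiply $X_t$ by $\dot\pi(\mu)$, and rescale the second model likewise. This changes neither the responses nor the conditions. Put $p=\pi(\mu)=\tilde\pi(\tilde\mu)$, $a_0=0$ and $a_m=\pi^{(m)}(\mu)$ for $m\geq 1$, so that now $a_1=\tilde a_1=1$. For any quantity $Q$ write $\Delta Q=\tilde Q-Q$ and $\Sigma Q=\tilde Q+Q$. For finite $A\subset\Z$ define
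\[
M_A(u)=E\prod_{t\in A}\{F(\mu+u_t+\alpha_t)-p\},\qquad \partial_t=\partial/\partial u_t .
\]
The function $M_A$ and its derivatives are always evaluated at $u=0$. Since $M_A=E\prod_{t\in A}(Y_t-p)$, the hypothesis is that $\Delta M_A=0$.

While the covariance matrix of $(\alpha_t)_{t\in A}$ is non-singular, $M_A$ is analytic in $u$ and in that matrix. Its derivative with respect to $\Cov(\alpha_t,\alpha_{t'})$, $t\neq t'$, is $\partial_t\partial_{t'}M_A$ (Plackett, 1954). For two time points with latent covariance $x$, let $C_{ij}(x)$ be the derivative of $M_A$ of orders $i$ and $j$ in the two variables. Near $x=0$,
\begin{equation}\label{pair}
C_{ij}(x)=\sum_{m\ge0}a_{m+i}a_{m+j}\frac{x^m}{m!}.\qquad\text{Put } H=\begin{pmatrix}C_{20}&C_{11}\\C_{11}&C_{20}\end{pmatrix}.
\end{equation}
The derivative of $C_{00}$ is $C_{11}$, which is the joint density of the two $X_t$ at the origin and is positive. So $C_{00}$ is continuous and strictly increasing on $[-\tau,\tau]$, with $C_{00}(0)=0$. The identity $\tilde C_{00}(\tilde\gamma(h))=C_{00}(\gamma(h))$ now shows that $\tilde\gamma(h)\to0$ and that $\tilde\gamma(h)$ has the sign of $\gamma(h)$. In particular all latent covariance matrices are non-singular in both models (Brockwell and Davis, 1991, Proposition 5.1.1). For large $h$ we have $\tilde\gamma(h)=G(\gamma(h))$, where $G=\tilde C_{00}^{-1}\circ C_{00}$ is analytic at $0$. In $\Delta C_{ij}$ and $\Sigma C_{ij}$, the function $\tilde C_{ij}$ is evaluated at $G(x)$.

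If $\Delta a_m=0$ for all $m$, then the entire functions $\pi(\mu+\cdot)$ and $\tilde\pi(\tilde\mu+\cdot)$ are equal. Also $C_{00}=\tilde C_{00}$ on the smaller of their domains, so $\tilde\gamma(h)=\gamma(h)$ for $h\ne0$, and \eqref{equiv} holds.

Suppose instead that $k\ge2$ is the first index with $\Delta a_k\ne0$. We derive a contradiction. By \eqref{pair}, $G(x)=x+O(x^k)$ and
\begin{equation}\label{lead}
\Delta C_{ij}=\Delta(a_ka_{k-i+j})\frac{x^{k-i}}{(k-i)!}+O(x^{k-i+1}),\qquad 0\le j\le i,\quad 1\le i\le k .
\end{equation}
Let $A$ and $B$ be finite sets and $L$ a fixed differential operator with constant coefficients. As $h\to\infty$, Taylor expansion in the covariances between $A$ and $B+h$ gives
\begin{equation}\label{far}
LM_{A\cup(B+h)}=\sum_{l<N}\frac1{l!}\,L\Big\{\sum_{t\in A,\,t'\in B}\gamma(h+t'-t)\,\partial_t\partial'_{t'}\Big\}^l M_AM_B+O\Big(\max_{t,t'}|\gamma(h+t'-t)|^N\Big).
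\end{equation}
Here $\partial'_{t'}$ acts on $M_B$ and stands for $\partial_{t'+h}$. For $N\le k$ the same formula holds for $\tilde M$ with the same $\gamma$, because $G(x)=x+O(x^k)$. Both models are invariant under time reversal, so an identity proved for all $A$ implies its mirror image.

\medskip\noindent\textit{Step 2: Condition 2c.}
For each $n$ choose $m\ge n$ with $|\gamma(m)|>\tau e^{-m/(2n)}$, and let $h_n$ maximize $|\gamma(h)|e^{-|h-m|/n}$ over $\Z$. Then $h_n>m/2$ and $|\gamma(h_n-t)|\le e^{|t|/n}|\gamma(h_n)|$ for all $t$. Along a subsequence, $\gamma(h_n-t)/\gamma(h_n)\to v_t$ for all $t$, where $v_0=1$ and $|v_t|\le1$. Along a further subsequence, $v_{h_n}$ has a limit $z$. Put $D=\sum_tv_t\partial_t$.

We show by induction that $\Delta D^jM_A=0$ for all $j$ and $A$. For $j=1$ this follows from $M_{A\cup\{h_n\}}=\gamma(h_n)\{DM_A+o(1)\}$. Suppose it holds for $j\le m$, where $m\ge1$. Taking $A=\{0\}$ gives $\Delta a_j=0$ for $j\le m$. By \eqref{far},
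\[
D^mM_{A\cup\{h_n\}}=\sum_{j=0}^m\binom mj v_{h_n}^{m-j}\big\{a_{m-j}D^jM_A+\gamma(h_n)\,a_{m-j+1}D^{j+1}M_A\big\}+o(\gamma(h_n)).
\]
Apply $\Delta$, divide by $\gamma(h_n)$ and let $n\to\infty$. Only $j=m$ and $j=0$ contribute, so
\begin{equation}\label{ind}
\Delta D^{m+1}M_A+z^m(DM_A)\,\Delta a_{m+1}=0 .
\end{equation}
For $A=\{t\}$ this reads $(v_t^{m+1}+z^mv_t)\Delta a_{m+1}=0$. If $z=0$, take $t=0$. If $z\neq0$, take $t=h_n$, so that the first factor tends to $2z^{m+1}$. In both cases $\Delta a_{m+1}=0$, and \eqref{ind} completes the induction. This contradicts $\Delta a_k\ne0$.

\medskip\noindent\textit{Step 3: Three time points and Condition 2a.}
From now on $s\in S$ is large and $x=\gamma(s)$. With $v=(\gamma(h),\gamma(h-s))^{\T}$, formula \eqref{far} gives
\begin{equation}\label{three}
M_{\{0,s,h\}}=C_{10}(x)(v_1+v_2)+\tfrac12a_2\,v^{\T}H(x)v+O(\|v\|^3).
\end{equation}
For $s$ and $h$ as in Lemma \ref{l3} we have $|v_1+v_2|\ge\|v\|>0$. Letting $h\to\infty$ gives $\Delta C_{10}(x)=0$. These non-zero values of $x$ accumulate at $0$, so
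\begin{equation}\label{c10}
\Delta C_{10}\equiv0 .
\end{equation}
By \eqref{lead}, $a_{k-1}=0$, and hence $k\ge3$.

Under Condition 2a it follows that $a_{k-2}\ne0$. Under Condition 2b, $\dot\pi$ is a mixture of centred normal densities with variances at least $\tau$. There is then a positive bounded random variable $U$ such that
\begin{equation}\label{mix}
a_{2j}=0,\qquad a_{2j+1}=(-1)^j(2j-1)!!\,EU^j .
\end{equation}
So $k$ is odd, and again $a_{k-2}\ne0$. In both cases \eqref{lead} shows that $\Delta C_{20}$ has exact order $x^{k-2}$, while $\Delta C_{11}=O(x^{k-1})$. Therefore
\begin{equation}\label{def}
\Delta H(\gamma(s))\text{ is a definite matrix for all }s\in S_0=S\cap[s_0,\infty)
\end{equation}
for some $s_0$. Since $k\ge3$, \eqref{three} and \eqref{c10} give $a_2\,v^{\T}(\Delta H)v=O(\|v\|^3)$ as $h\to\infty$. By \eqref{def} this forces $a_2=0$, contrary to Condition 2a. Only sets of at most three time points were used.

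It remains to treat Condition 2b with $\omega<1$. By \eqref{mix} and \eqref{c10}, $C_{10}\equiv\tilde C_{10}\equiv0$. Thus all first derivatives of $M_{\{0,s\}}$ vanish in both models for large $s$.

\medskip\noindent\textit{Step 4: Condition 2b with $\omega=0$.}
Let $h_n$ maximize $n^h|\gamma(h)|$ over $h\ge n$. Then $\gamma(h_n)\ne0$ and $\gamma(h_n+j)=o(\gamma(h_n))$ for $j\ge1$. Adding the point $\max A+h_n$ to $A$ and using \eqref{far} gives $\Delta\partial_{\max A}M_A=0$ for all $A$. By time reversal, $\Delta\partial_{\min A}M_A=0$. Now
\[
\partial_0M_{\{0,s,s+h_n\}}=\gamma(h_n)\{C_{11}+o(1)\},\qquad
M_{\{0,s,s+h_n,2s+h_n\}}=C_{00}^2+\tfrac12\gamma(h_n)^2\{C_{20}^2+o(1)\}.
\]
Hence $\Delta C_{11}\equiv0$ and $\Delta(C_{20}^2)\equiv0$. Differentiating $\tilde C_{00}\circ G=C_{00}$ then shows that $G(x)=x$. So $\tilde a_m^2=a_m^2$ for all $m$, and $\tilde a_m=0$ for even $m$. By \eqref{def}, $\tilde C_{20}=-C_{20}$, so that $\tilde a_m\tilde a_{m+2}=-a_ma_{m+2}>0$ for odd $m$. Thus every $\tilde a_m$ is non-negative, and $\tilde\pi(\tilde\mu+u)\ge p+u$ for $u\geq0$. This is impossible for a distribution function.

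\medskip\noindent\textit{Step 5: Three identities when $0<\omega<1$.}
The series $\Gamma(\zeta)=\sum_{h\ge0}\gamma(h)\zeta^h$ has a singular point $1/\lambda$ with $|\lambda|=\omega$. Fix $\omega_1\in(\omega^2,\omega)$. Suppose that a finitely supported sequence $(d_t)$ satisfies
\begin{equation}\label{rec}
\sum_td_t\gamma(h-t)=O(\omega_1^h).
\end{equation}
With $d(\zeta)=\sum d_t\zeta^t$, the product $d(\zeta)\Gamma(\zeta)$ is then analytic for $0<|\zeta|<1/\omega_1$. In particular $d(1/\lambda)=0$.

Put $D_\pm=\sum_t\lambda^{\pm t}\partial_t$. By \eqref{far} with $B=\{0\}$, the sequence $d_t=\Delta\partial_tM_A$ satisfies \eqref{rec}. Hence $\Delta D_-M_A=0$, and by time reversal $\Delta D_+M_A=0$, for all $A$. Next,
\[
D_+M_{A\cup\{h\}}=\sum_{t\in A}\gamma(h-t)\partial_tD_+M_A+\lambda^hM_A+O(\omega_1^h).
\]
So $d_t=\Delta\partial_tD_+M_A$ also satisfies \eqref{rec}, and
\begin{equation}\label{pm}
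\Delta D_+D_-M_A=0\quad\text{for all }A.
\end{equation}

For $A=\{0,s\}$ with $s\in S_0$, this second sequence is $(d_0,d_s)^{\T}=(\Delta H)(1,\lambda^s)^{\T}$. It is non-zero by \eqref{def}, so $d(\zeta)$ is a non-zero multiple of $1-(\lambda\zeta)^s$. Hence $\Gamma$ is meromorphic for $|\zeta|<1/\omega_1$, and its poles are simple and satisfy $(\lambda\zeta)^q=1$, where $q=\gcd S_0$. It follows that $\gamma(h)=c(h)\lambda^h+o(\omega^h)$, where $c(\cdot)$ has period $q$ and is not identically zero. Since $\gamma(h)=0$ for large $h\notin q\Z$, we must have $c(0)\ne0$. Restrict both series to times in $q\Z$, which leaves $a_m$, $C_{ij}$ and $G$ unchanged. After relabelling time and $\lambda$,
\[
\gamma(h)\sim c\lambda^h,\qquad c\ne0,\quad 0<|\lambda|<1,
\]
and $c$ and $\lambda$ are necessarily real.

Let $B=\{0,s\}$ with $s$ large, and put $w=\lambda^s+\lambda^{-s}$. Then $D_\pm^2M_B=\lambda^{\pm s}(wC_{20}+2C_{11})$. The first derivatives of $M_B$ vanish, so \eqref{far} gives
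\[
M_{A\cup(B+h)}=M_AM_B+\tfrac12c^2\lambda^{2h}(D_-^2M_A)(D_+^2M_B)+o(\lambda^{2h}).
\]
Taking $A=B$ shows that $(D_+^2M_B)^2$ is the same in both models. But $\Delta D_+^2M_B=(1,\lambda^s)(\Delta H)(1,\lambda^s)^{\T}\ne0$. Hence $D_+^2\tilde M_B=-D_+^2M_B\ne0$. Taking $A$ arbitrary now gives $\Sigma D_-^2M_A=0$, and by time reversal $\Sigma D_+^2M_A=0$, for all $A$.

Apply this last identity to $A\cup(B+h)$. On this set $D_+=D_+^A+\lambda^hD_+^B$, where the superscript shows the factor acted on. By \eqref{far},
\[
D_+^2M_{A\cup(B+h)}=(D_+^2M_A)M_B+\lambda^{2h}(D_+^2M_B)\big\{\tfrac12c^2D_+^2D_-^2+2cD_+D_-+1\big\}M_A+o(\lambda^{2h}).
\]
The left side, the first term on the right and the factor $D_+^2M_B$ all change sign between the models. Using \eqref{pm}, we conclude that
\begin{equation}\label{pm2}
\Delta(D_+D_-)^2M_A=0\quad\text{for all }A.
\end{equation}
On $B$ we have $D_+D_-=\partial_0^2+w\partial_0\partial_s+\partial_s^2$. For all large $s$ we have therefore proved
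\begin{align}
2\Delta C_{20}+w\Delta C_{11}&=0,\label{i1}\\
w\Sigma C_{20}+2\Sigma C_{11}&=0,\label{i2}\\
\Delta V&=0,\quad\text{where } V=2C_{40}+4wC_{31}+(w^2+2)C_{22}.\label{i3}
\end{align}

\medskip\noindent\textit{Step 6: The identities are incompatible with \eqref{mix}.}
As $s\to\infty$ we have $wx\to c$, so \eqref{i2} gives
\begin{equation}\label{c4}
c(a_3+\tilde a_3)=-4 .
\end{equation}

Suppose that $k\ge5$, so that $c=-2/a_3$. By \eqref{lead}, the leading terms of \eqref{i1} and \eqref{i3} give
\[
c\,\Delta(a_k^2)=-2(k-1)a_{k-2}\Delta a_k,\qquad
\{2(k-2)(k-3)a_{k-4}+4c(k-2)a_{k-2}\}\Delta a_k+c^2\Delta(a_k^2)=0 .
\]
Hence $(k-2)a_{k-4}+ca_{k-2}=0$, that is, $a_{k-2}/(a_3a_{k-4})=(k-2)/2$. For $k=5$ the left side is $1$. For $k\ge7$ it is at least $k-4>(k-2)/2$, by \eqref{mix} and the inequality $EU^j\ge EU\,EU^{j-1}$. Both cases are impossible.

Suppose finally that $k=3$. Then $\tilde a_2=0$, and $\tilde a_4=0$ by \eqref{pm2} with $A=\{0\}$. Write $a=a_3$ and $e=a_5-a_3^2$. Use as variable $y=C_{00}(x)$, which is common to the two models and satisfies $wy\to c$. In either model $x=y-a^2y^3/6+O(y^5)$, and \eqref{pair} gives
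\begin{gather*}
C_{20}=ay+\tfrac16aey^3+O(y^5),\qquad C_{11}^2=1+a^2y^2+\tfrac1{12}e(e+2a^2)y^4+O(y^5),\\
C_{40}=(a^2+e)y+O(y^3),\qquad C_{31}=aC_{11}+\tfrac12aey^2+O(y^4),\\
C_{22}=a^2y+\tfrac16e(e+2a^2)y^3+O(y^4).
\end{gather*}
Consequently
\begin{align*}
C_{11}^2-C_{20}^2&=1+\tfrac1{12}(e^2-2a^2e)y^4+O(y^5),\\
yV-(wC_{20}+2C_{11})^2&=-4+\tfrac16(c^2e^2+8cae+12e)y^2+o(y^2).
\end{align*}
Both left sides are the same in the two models. For the first, \eqref{i1} and \eqref{i2} give $\Delta C_{20}\,\Sigma C_{20}=\Delta C_{11}\,\Sigma C_{11}$. For the second, use \eqref{i2} and \eqref{i3}. Thus
\[
\Delta(e^2-2a^2e)=0,\qquad \Delta(c^2e^2+8cae+12e)=0 .
\]
Eliminating $e^2$ gives $\Delta[e\{(ca+2)^2+2\}]=0$. By \eqref{c4} the positive factor in braces is the same in both models, so $\tilde e=e$. The second equation now reads $8ce\,\Delta a=0$, so $e=0$. But \eqref{mix} gives $e=3EU^2-(EU)^2>0$. This contradiction completes the proof.
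\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $S$ is empty, the responses are independent and their law depends only on $\pi(\mu)$. Any $\tau$ is then compatible with it. If $S$ is infinite, apply Lemma \ref{l1}, Theorem \ref{t1} and Lemma \ref{l2}.

Let $S$ be finite and non-empty. Since $C_{00}$ is strictly increasing, the law of $\{Y_t\}$ determines $S$ and the signs of the $\gamma(h)$, and it determines $\gamma$ once $(\mu,\tau)$ is known. Keep only the times that are multiples of $\max S$. The latent process is then a moving average of order one, so that
\[
W_t=\mu+a\xi_t+b\xi_{t-1},\qquad a\ge|b|>0,
\]
with independent standard normal $\xi_t$ and known sign of $b$. Steps 1 to 3 recover $|b|/a$, and Step 4 recovers $(\mu,\tau)$.

\medskip\noindent\textit{Step 1: The moduli of the eigenvalues are determined.}
Let $K$ be the operator with kernel $k(x,y)=\Lambda(\mu+ax+by)$ on $L^2$ of the standard normal law, whose density is $\phi$. It is of trace class, because $\phi(x)^{1/2}k(x,y)\phi(y)^{1/2}$ is a Schwartz function. List its eigenvalues with multiplicity as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and put $\rho_n=|\lambda_1\cdots\lambda_n|$. The run probabilities are
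\[
p_m=P(Y_1=\dots=Y_m=1)=\langle1,K^m1\rangle .
\]
We use the compound operator method of Gantmacher and Krein; see Pinkus (1996). With $u_i=e^{\mu+ax_i}$ and $v_j=e^{-by_j}$, Cauchy's determinant formula gives
\begin{equation}\label{cauchy}
\det[k(x_i,y_j)]_{i,j\le n}=\prod_iu_i\ \frac{\prod_{i<j}(u_j-u_i)(v_j-v_i)}{\prod_{i,j}(u_i+v_j)} .
\end{equation}
This is the kernel of the exterior power $\wedge^nK$, acting on functions of increasing $n$-tuples, and it has a strict constant sign. The determinant also has a strict constant sign when $v_1$ is replaced by $0$, which turns the first column into ones. By the composition formula for determinants,
\[
\det[1,Kf_1(x_i),\dots,Kf_{n-1}(x_i)]=\int_{y_1<\dots<y_{n-1}}\!\!\det[1,k(x_i,y_1),\dots,k(x_i,y_{n-1})]\det[f_j(y_l)]\prod_l\phi(y_l)\,dy .
\]
Induction on $n$ shows that $f(x)=\det[(K^{j-1}1)(x_i)]_{i,j\le n}$ has a strict constant sign on increasing $n$-tuples. So does the function $f^*$ formed in the same way from the adjoint of $K$. The composition formula also gives
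\[
\det[p_{m+i+j}]_{0\le i,j<n}=\langle f^*,(\wedge^nK)^mf\rangle .
\]
By Jentzsch's theorem, the spectral radius of a compact integral operator with strictly positive kernel is a simple, strictly dominant eigenvalue with positive left and right eigenfunctions (Schaefer, 1974, Chapter V). The spectral radius of $\wedge^nK$ is $\rho_n$. Hence $\rho_n=\lim_m|\det[p_{m+i+j}]|^{1/m}$ is determined by the law of $\{Y_t\}$.

\medskip\noindent\textit{Step 2: Their rate of decay is a minimum energy.}
The Fredholm expansion (Simon, 2005, Chapter 3) reads
\[
\prod_j(1+\lambda_j\zeta)=\sum_nZ_n\zeta^n,\qquad Z_n=\frac1{n!}\int\det[k(x_i,x_j)]\prod_i\phi(x_i)\,dx .
\]
By \eqref{cauchy} the integrand has constant sign, and
\begin{gather}
n!\,|Z_n|=\int\exp\Big\{-\sum_{i<j}L(x_i,x_j)\Big\}\prod_ik(x_i,x_i)\phi(x_i)\,dx,\label{gas}\\
L(x,y)=\log\frac{\cosh\frac{\mu+ax+by}2\,\cosh\frac{\mu+ay+bx}2}{\big|\sinh\frac{a(x-y)}2\,\sinh\frac{b(x-y)}2\big|}.\nonumber
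\end{gather}
Let $I(\nu)=\iint L\,d\nu\,d\nu$, and let $J$ be its infimum over probability measures with bounded, compactly supported densities. We claim that
\begin{equation}\label{rate}
n^{-2}\log|Z_n|\to-J/2 .
\end{equation}
The argument is of the kind used for random matrices by Ben Arous and Guionnet (1997).

Jensen's inequality with respect to $\nu^{\otimes n}$ gives $\log|Z_n|\ge-\frac12n^2I(\nu)-O(n\log n)$ for each $\nu$. Since $Z_n\to0$, this also shows that $J\ge0$. For the upper bound, given $x_1<\dots<x_n$, let $\nu$ be the equal mixture of the uniform laws on the intervals $x_i+n^{-2}[2i,2i+1]$. Moving the $x_i$ into these intervals increases their mutual distances and displaces each by at most $3/n$. As $\log\cosh$ is Lipschitz and $|\sinh u|\ge|u|$,
\[
n^2J\le n^2I(\nu)\le2\sum_{i<j}L(x_i,x_j)+Cn\log n+C\sum_i|x_i| .
\]
Substitution in \eqref{gas} gives $\log|Z_n|\le-\frac12n^2J+O(n\log n)$, which proves \eqref{rate}.

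Now let $\kappa>0$ and $R=e^{2\kappa n}$. Jensen's formula and Cauchy's inequality give
\[
\rho_nR^n\le\sum_j|Z_j|R^j,\qquad |Z_n|R^n\le\prod_j(1+R|\lambda_j|).
\]
If $|Z_j|=O(e^{-\kappa j^2})$, the first inequality yields $\rho_n=O(e^{-\kappa n^2})$. Conversely, let $\rho_j=O(e^{-\kappa j^2})$. Then $|\lambda_j|=O(e^{-\kappa j})$, so the factors with $j>2n$ have a bounded product. The other factors have product at most $4^n\max_{j\geq 0}\rho_jR^j$, where $\rho_0=1$. Hence $|Z_n|=O(4^ne^{-\kappa n^2})$. It follows that $\limsup n^{-2}\log\rho_n=-J/2$, so $J$ is determined by the law of $\{Y_t\}$.

\medskip\noindent\textit{Step 3: $J$ is a strictly monotone function of $|b|/a$ alone.}
If $a+b\ne0$, translating $\nu$ removes $\mu$. If $a+b=0$, then
\[
L(x,y)=\log\frac{\cosh a(x-y)+\cosh\mu}{\cosh a(x-y)-1}
\]
is a positive integrable function of $x-y$, so $J=0$ for every $\mu$. We may therefore take $\mu=0$.

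Let $\sigma$ be the difference of two admissible measures, with Fourier transform $\hat\sigma$. We use the classical formulae $-\iint\log|x-y|\,d\sigma\, d\sigma=\int_0^\infty|\hat\sigma(z)|^2dz/z$ and
\[
\log\cosh\frac u2=\int_0^\infty\frac{1-\cos uz}{z\sinh\pi z}\,dz,\qquad
\log\frac{\sinh(u/2)}{u/2}=\int_0^\infty(1-\cos uz)\frac{\coth\pi z-1}{z}\,dz,
\]
in which $\pi$ is the number. They give
\[
I(\sigma)=\int_0^\infty\frac{\{|\hat\sigma(az)|^2+|\hat\sigma(bz)|^2\}\cosh\pi z-2\,\mathrm{Re}\{\hat\sigma(az)\hat\sigma(bz)\}}{z\sinh\pi z}\,dz\ge0 .
\]
So $I$ is convex. It is also invariant under reflection, and the infimum may be restricted to symmetric $\nu$. For such $\nu$, let $\nu_+$ be the law of $|x|$. Adding $L(x,y)$ and $L(x,-y)$ gives
\[
I(\nu)=\frac12\iint\log(1+Q)\,d\nu_+d\nu_+,\qquad
Q(x,y)=\frac{(\cosh ax+\cosh bx)(\cosh ay+\cosh by)}{(\cosh ax-\cosh ay)(\cosh bx-\cosh by)}>0 .
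\]
This does not involve the sign of $b$. After rescaling $\nu$ we may take $a=e^t$ and $b=e^{-t}$ with $t\ge0$. We show that $J=J(t)$ is strictly increasing.

Let $x>y>0$, $P=\cosh t$, $M=\sinh t$ and $\psi(u)=(u/2)\coth(u/2)$. Writing the sums and differences of hyperbolic cosines as products, we find
\[
\partial_t\log Q=\chi(x)+\chi(y)-\sum_{u=x\pm y}\{\psi(au)-\psi(bu)\},\qquad \chi(x)=Mx\tanh Px+Px\tanh Mx .
\]
The inequality $\tanh v\le v$ gives $\dot\psi(u)\le\frac12\tanh(u/2)$. By concavity of $\tanh$, for $0<u\le2x$,
\[
\psi(au)-\psi(bu)\le Mu\tanh(Pu/2)\le Mu\tanh Px .
\]
The sum over $u=x\pm y$ is thus at most $2Mx\tanh Px$. This is at most $\chi(x)$, because $P\tanh Mx\ge M\tanh Px$. Hence
\begin{equation}\label{mono}
\partial_t\log Q\ge\chi(y)>0\qquad(t>0).
\end{equation}

To pass to the infimum, fix $t>t'\ge0$ and consider symmetric $\nu$ with $I_t(\nu)\le J(t)+1$. For every interval $B$,
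\[
\nu_+(B)^2\inf_{B\times B}\log(1+Q_t)\le2J(t)+2 .
\]
For $B=(0,\epsilon]$ the infimum tends to infinity as $\epsilon\to0$. Also $Q_t\ge\cosh ay/\cosh bx$ for $x>y$. With $1<\kappa<a/b$ this gives $\nu_+([\kappa^j,\kappa^{j+1}])\le C\kappa^{-j/2}$ for large $j$. So one compact interval $B\subset(0,\infty)$ has $\nu_+(B)\ge\frac12$ for all these $\nu$. By \eqref{mono}, $\log(1+Q_t)-\log(1+Q_{t'})$ is non-negative everywhere. It is bounded away from zero on $B\times B$, where both $Q_{t'}$ and $\log(Q_t/Q_{t'})$ are. Therefore $J(t)>J(t')$.

\medskip\noindent\textit{Step 4: Recovery of $(\mu,\tau)$.}
The correlation $ab/(a^2+b^2)\ne0$ is now determined. Let $(N_1,N_2)$ be standard normal with this correlation. Suppose that $(\mu,\tau)$ and $(\tilde\mu,\tilde\tau)$, with $\tilde\tau>\tau$, give the same law. Put $q(z)=\Lambda(\mu+\tau^{1/2}z)$ and define $\tilde q$ likewise. Then $(\tilde q-q)(N_1)$ has mean zero, and $\tilde q-q$ changes sign exactly once, at $z_0$ say. The function $m(z)=E\{(\tilde q+q)(N_2)\mid N_1=z\}$ is strictly monotone. By exchangeability,
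\[
E\{\tilde q(N_1)\tilde q(N_2)-q(N_1)q(N_2)\}=E\big[(\tilde q-q)(N_1)\{m(N_1)-m(z_0)\}\big]\ne0 .
\]
So the two values of $p_2$ differ, which is a contradiction. Hence $\tau$ is determined, and $p_1$ then determines $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The law of $(x_t^{\T}\beta+\alpha_t-\varepsilon_t)_{t\le d}$ is weakly continuous in $(\theta,\mathbf x)$ and its coordinates have no atoms. So $p_\theta(y|\mathbf x)$ is jointly continuous, and for fixed $d$ the summands of $Q_n$ are equicontinuous in $\theta$. After summation over $y$ they are bounded by $2$.

By Condition \ref{c1}, the joint law of two distant latent blocks tends to the product law in total variation. Given the regressors, the covariance of two summands therefore tends to zero uniformly as they separate, so the variance of their average tends to zero. The average of the conditional means converges, as a Riemann sum or by the ergodic theorem. Hence $Q_n$ converges uniformly, in probability, to a constant plus
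\[
\sum_{d\ge1}2^{-d}\int\sum_y\{p_\theta(y|\mathbf x)-p_{\theta_0}(y|\mathbf x)\}^2\,d\eta_d .
\]
By compactness, the distance from $\hat\theta$ to the zero set of this function tends to zero in probability.

Let $\theta$ be in the zero set. By continuity, $p_\theta=p_{\theta_0}$ at $(x_*,\dots,x_*)$ for every $d$. So the constant mean models with $\mu=x_*^{\T}\beta$ and $\mu_0=x_*^{\T}\beta_0$ have the same law. In case (ii), Theorem \ref{t1} gives $\pi(\mu+cu)=\pi_0(\mu_0+u)$ and $\gamma(h)=c^2\gamma_0(h)$ for $h\ne0$. In case (i), Theorem \ref{t2} gives the same with $c=1$, and also $\mu=\mu_0$ and $\tau=\tau_0$.

On the support of $\eta_1$ we have $\pi(x^{\T}\beta)=\pi_0(x^{\T}\beta_0)$, and hence $x^{\T}\beta-\mu=c(x^{\T}\beta_0-\mu_0)$. Since this support spans $\R^r$, we get $\beta-\mu e_1=c(\beta_0-\mu_0e_1)$, where $e_1$ is the first unit vector. Each quantity listed in the theorem is thus constant on the zero set. Each is continuous on $\Theta$, and the result follows.
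\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We first find one triple of times that determines $\tau$.

\medskip\noindent\textit{Choice of $d$.}
Let $p=\pi_0(x_*^{\T}\beta_0)\ne\frac12$. For $\tau\in[\tau_1,\tau_2]$, let $\mu(\tau)$ be the intercept that gives mean $p$. For $y$ near $0\in\R^3$, let $T(\tau,y)$ be the joint third central moment of three responses with intercept $\mu(\tau)$, latent variance $\tau$ and response covariances $y_1,y_2,y_3$. The function $T$ is smooth and vanishes when two of the $y_i$ do. By Plackett's identity its quadratic part is $\kappa(\tau)e(y)$, where
\[
e(y)=y_1y_2+y_1y_3+y_2y_3,\qquad \kappa(\tau)=\ddot\pi(\mu(\tau))/\dot\pi(\mu(\tau))^2 .
\]
Hence, uniformly in $\tau$,
\[
\partial_\tau T=\dot\kappa(\tau)e(y)+O\big(\|y\|\,e(|y_1|,|y_2|,|y_3|)\big).
\]
Shklyar (2015, Lemma 10 and the proof of Lemma 3) shows that $\dot\kappa(\tau)$ is non-zero, with the sign of $p-\frac12$.

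Take the times $0,s,h$ from Lemma \ref{l3}, choosing first $s$ and then $h$ large. The true response covariances are then as small as we wish, and satisfy $|e(y)|\ge\frac12e(|y_1|,|y_2|,|y_3|)>0$. For this $y$ we have $\partial_\tau T\ne0$ throughout $[\tau_1,\tau_2]$. Fix any $d>h$.

\medskip\noindent\textit{Consistency.}
Block probabilities are bounded away from zero. As in the proof of Theorem \ref{t3}, $n^{-1}l_d$ converges uniformly in probability. Any maximizer of the limit has $p_\delta=p_{\delta_0}$ on the support of $\eta_d$. At $(x_*,\dots,x_*)$ this gives $T(\tau,y)=T(\tau_0,y)$, so $\tau=\tau_0$. The marginal means then give $\beta=\beta_0$, and the response covariances give $\gamma(j)=\gamma_0(j)$ for $j<d$.

\medskip\noindent\textit{Asymptotic normality.}
The true latent covariance matrix is non-singular, so $\delta_0$ is an interior point. The law of large numbers above also gives $-n^{-1}\ddot l_d(\delta_n)\to\Omega_1$ in probability whenever $\delta_n\to\delta_0$ in probability.

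Along a null vector of $\Omega_1$, all block probabilities have derivative zero on the support of $\eta_d$. So do the mean, the covariances and the third moment of the chosen triple at $x_*$. Since $\partial_\tau T\ne0$, the $\tau$ component of the vector is zero. The other components vanish because $\dot\pi>0$, $C_{11}>0$ and the regressors span $\R^r$. Thus $\Omega_1$ is positive definite.

The summands of $\dot l_d(\delta_0)$ are bounded, have mean zero and have summable mixing coefficients. Under Condition 3b they are stationary, and the central limit theorem for such sequences applies (Ibragimov and Linnik, 1971, Theorem 18.5.4). Under Condition 3a, approximate $g$ uniformly by a step function, both in the score and in generating the responses from the same $\alpha_t$ and $\varepsilon_t$. The sum then splits into finitely many stationary and asymptotically independent pieces, to which that theorem applies. The errors of approximation are bounded, centred and mixing. Apart from a bounded number of terms they are uniformly small in mean square. By dominated convergence over lags, the limiting variance of their normalized sum tends to zero as the approximation improves. Hence $\Omega_2$ exists and $n^{-1/2}\dot l_d(\delta_0)\to N(0,\Omega_2)$ in distribution. A Taylor expansion of $\dot l_d(\hat\delta)=0$ completes the proof.
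\end{proof}

\section*{References}
\small
\begin{description}
\item Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. \textit{J. R. Stat. Soc. B} 36, 99--102.
\item Barreto-Souza, W. and Chan, N. H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.
\item Ben Arous, G. and Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \textit{Probab. Theory Related Fields} 108, 517--542.
\item Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. \textit{J. Econometrics} 38, 269--299.
\item Brockwell, P. J. and Davis, R. A. (1991). \textit{Time Series: Theory and Methods}, 2nd ed. Springer.
\item Cox, D. R. (1981). Statistical analysis of time series: some recent developments. \textit{Scand. J. Statist.} 8, 93--115.
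\item Davis, R. A., Dunsmuir, W. T. M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \textit{Biometrika} 87, 491--505.
\item Davis, R. A. and Wu, R. (2009). A negative binomial model for time series of counts. \textit{Biometrika} 96, 735--749.
\item Dunsmuir, W. T. M. and He, J. Y. (2016a). Marginal estimation of parameter driven binomial time series models. arXiv:1606.00976.
\item Dunsmuir, W. T. M. and He, J. Y. (2016b). Testing for serial dependence in binomial time series I: parameter driven models. arXiv:1606.00983.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \textit{Ann. Statist.} 50, 303--323.
\item Ibragimov, I. A. and Linnik, Yu. V. (1971). \textit{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item Karlin, S. (1968). \textit{Total Positivity}, Vol. I. Stanford University Press.
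\item Keenan, D. M. (1982). A time series analysis of binary data. \textit{J. Amer. Statist. Assoc.} 77, 816--821.
\item Khan, S., Maurel, A. and Zhang, Y. (2019). Informational content of factor structures in simultaneous binary response models. arXiv:1910.01318.
\item Pinkus, A. (1996). Spectral properties of totally positive kernels and matrices. In \textit{Total Positivity and Its Applications}, 477--511. Kluwer.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \textit{Biometrika} 41, 351--360.
\item Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \textit{Ann. Statist.} 22, 1884--1895.
\item Schaefer, H. H. (1974). \textit{Banach Lattices and Positive Operators}. Springer.
\item Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. \textit{Mod. Stoch. Theory Appl.} 2, 131--146.
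\item Simon, B. (2005). \textit{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.
\item Van Vleck, J. H. and Middleton, D. (1966). The spectrum of clipped noise. \textit{Proc. IEEE} 54, 2--19.
\item Wu, R. and Cui, Y. (2014). A parameter-driven logit regression model for binary time series. \textit{J. Time Series Anal.} 35, 462--477.
\end{description}

\end{document}
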